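\documentclass{amsart}

\usepackage{amsthm,amsmath,amssymb,url,hyperref,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\BR}{{\mathbb R}}
\newcommand{\BE}{{\mathbb E}}
\newcommand{\BP}{{\mathbb P}}
\newcommand{\CA}{{\mathcal A}}
\newcommand{\CE}{{\mathcal E}}
\newcommand{\one}{{\mathbf 1}}

\title[Sharp thresholds for a limit order book]{The Stigler--Luckock limit order book: sharp thresholds, transience, and a critical exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Stigler--Luckock limit order book with unit orders and with arrival price densities bounded above and below. Kelly and Yudovina showed that the highest bid and lowest ask are asymptotically confined between two thresholds, and that any interval with both ends strictly between the thresholds empties infinitely often. We prove a sharp form of their theorem. An interval whose ends lie a small nonincreasing distance $\epsilon(t)$ inside the thresholds is empty at arbitrarily large times if and only if $\int^\infty\epsilon(t)^\gamma\,dt=\infty$. The exponent $\gamma>2$ is explicit, and is about $3.165$ for uniform prices. The book restricted to such an interval, with $\epsilon>0$ fixed, has mean return time of order $\epsilon^{-\gamma}$, and for $\epsilon=0$ it is transient. We also prove a law of the iterated logarithm for the overshoot of the thresholds, and show that near them the book has the Brownian shape predicted by Formentin and Swart.
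\end{abstract}

\maketitle

\section{Introduction.}\label{sec:intro}

A limit order book (LOB) records the offers to buy (\emph{bids}) and to sell (\emph{asks}) that are waiting for a counterparty. In the model of Stigler~\cite{Stigler} and Luckock~\cite{Luckock}, bids and asks for one unit arrive in independent Poisson streams and carry independent prices. A new order trades with the best opposite order if their prices are compatible, and otherwise waits. We assume throughout that the two streams have unit rate, and that the price densities are bounded above and below on $(0,1)$.

The main theorem of Kelly and Yudovina \cite[Theorem 2.1]{KY} provides thresholds $\kappa_b<\kappa_a$ with three properties. Write
\[
J_\epsilon=(\kappa_b+\epsilon,\kappa_a-\epsilon),
\]
and fix $\epsilon>0$. First, the highest bid and the lowest ask eventually overshoot the thresholds by less than $\epsilon$. Second, $J_\epsilon$ is infinitely often free of orders. Third, if infinitely many bids and asks are placed at two prices inside $J_\epsilon$, the book between them is positive recurrent. The theorem gives no rates and does not cover $\epsilon=0$. Our purpose is to find the dependence on $\epsilon$ in all three statements.

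We outline the results for uniform prices, where $\kappa_b=1-\kappa_a\approx0.218$. The highest bid falls below $\kappa_b$ infinitely often, and its largest overshoots at time $t$ are asymptotic to $\sigma\sqrt{2\log\log t/t}$, with $\sigma\approx0.711$. The lowest ask behaves symmetrically. Nevertheless the interval $(\kappa_b,\kappa_a)$ empties only finitely many times. For small $\epsilon\ge0$, the probability that at time $t\geq1$ the bid--ask spread covers $J_\epsilon$ is of order
\[
(\epsilon+t^{-1/2})^\gamma,\qquad \gamma\approx3.165 .
\]
This leads to an integral test for a shrinking margin $\epsilon(t)$, and to the order $\epsilon^{-\gamma}$ for the mean return time of the book restricted to $J_\epsilon$. The exponent comes from the two long queues that form next to the thresholds. They behave like negatively correlated reflected Brownian motions, and $\pi/\gamma$ is the angle of the quadrant in coordinates that remove the correlation.

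The closest earlier work after \cite{KY} is that of Swart~\cite{Swart}. Under weaker assumptions on the prices, he found a necessary and sufficient condition for a restricted book to be positive recurrent. It shows that the book restricted to $(\kappa_b,\kappa_a)$ is not positive recurrent, but does not decide between null recurrence and transience. We prove transience; compare the conjecture of null recurrence among the open problems of \cite{Swart}. Formentin and Swart~\cite{FS} described the shape of a one-sided priority queue near its threshold in terms of Brownian motion, and conjectured the same shape for the order book. Theorem~\ref{thm:shape} establishes this shape, jointly at the two thresholds.

Our proofs use several known ideas. The linear functionals of Section~\ref{sec:prelim}, their use in Lyapunov functions, and the fact that they solve Poisson's equation for functions of one best price are due to Swart~\cite{Swart}. We rederive them in the form needed for the unrestricted book. The exponent of Brownian motion in a wedge goes back to Spitzer~\cite{Spitzer}. For a pair of queues driven by a centered random walk, Peign\'e and Woess~\cite{PW} showed that, under moment conditions, the sign of the correlation decides recurrence. They use the cone estimates of \cite{DW}; see also \cite{CMW}. Those results do not apply here, since the two queue lengths do not form a Markov process and the rest of the book relaxes arbitrarily slowly near the thresholds. The main work is to control the rest of the book on events of polynomially small probability. We do this with a test function suggested by the duality between reflected and killed processes \cite{Siegmund}, corrected by the perturbed test function method \cite{Kushner}.

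Section~\ref{sec:model} defines the model and states the results. Section~\ref{sec:prelim} collects the drift identities and moment bounds, and Section~\ref{sec:proofs} proves the theorems. Section~\ref{sec:discussion} gives a consequence for the spread and lists some questions that remain.

\section{Model and results.}\label{sec:model}

The state at time $t$ is a pair $(B_t,A_t)$ of counting measures on $(0,1)$, giving the prices of the waiting bids and asks. The highest bid is $\beta_t$ (or $0$ if there is none) and the lowest ask is $\alpha_t$ (or $1$). We always have $\beta_t<\alpha_t$.

\noindent{\bf Arrivals:} Bids and asks arrive as independent Poisson processes of rate $1$. Their prices are independent, with distribution functions $F_b,F_a$ and densities satisfying $\Lambda^{-1}\le f_b,f_a\le\Lambda$ on $(0,1)$. Write $S=F_a$ and $D=1-F_b$ for supply and demand.

\noindent{\bf Matching:} A bid arriving at a price $p\ge\alpha_{t-}$ removes one ask at $\alpha_{t-}$. Any other bid joins the book. An ask arriving at $p\le\beta_{t-}$ removes one bid at $\beta_{t-}$. Any other ask joins the book.

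\noindent{\bf Initial state:} The \emph{free} book starts from a fixed finite state. The book \emph{restricted to} $(x,y)$ has infinitely many bids at $x$, infinitely many asks at $y$, and finitely many orders in between. We call it \emph{empty} when it has no orders in $(x,y)$.

We now define the constants in the results. Lemma~\ref{lm:weights} shows that the definitions make sense. Let $0<\kappa_b<\kappa_a<1$ solve
\begin{equation}\label{eq:kappa}
D(\kappa_b)=S(\kappa_a)=:V,\qquad
\int_{\kappa_b}^{\kappa_a}\frac{dF_a}{S^2D}=\frac1{VS(\kappa_b)} .
\end{equation}
On $[\kappa_b,\kappa_a]$ put
\[
\pi_b(z)=Vf_b(z)\int_z^{\kappa_a}\frac{dF_a}{S^2D},\qquad
\pi_a(z)=Vf_a(z)\int_{\kappa_b}^z\frac{dF_b}{SD^2}.
\]
These are the densities of the highest bid and lowest ask found in \cite{Luckock,KY}. Let $c_*=V/\bigl(S(\kappa_b)^{-1}+D(\kappa_a)^{-1}\bigr)$, and define $u,v$ on $[0,1]$ by
\begin{equation}\label{eq:uv}
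\begin{gathered}
u(z)=1-c_*\int_{\kappa_b}^{z\vee\kappa_b}\frac{dF_a}{S^2D}\quad(z\le\kappa_a),\qquad v(z)=0\quad(z>\kappa_a),\\
u(z)-v(z)=\frac{c_*}{S(z\vee\kappa_b)\,D(z\wedge\kappa_a)}\quad(0\le z\le1).
\end{gathered}
\end{equation}
Introduce the vectors $w_b=(u,u-1)$ and $w_a=(-v,1-v)$. With $w^{\otimes2}=(w_iw_j)_{i,j}$, set
\[
\Sigma=2\int_{\kappa_b}^{\kappa_a}\bigl(S\pi_b\,w_b^{\otimes2}+D\pi_a\,w_a^{\otimes2}\bigr)\,dz
=\begin{pmatrix}\sigma_b^2&\rho\sigma_b\sigma_a\\ \rho\sigma_b\sigma_a&\sigma_a^2\end{pmatrix},
\]
where $\sigma_b,\sigma_a>0$. We shall see that $-1<\rho<0$, so that
\[
\gamma:=\frac{\pi}{\arccos(-\rho)}>2 .
\]
Below, $\epsilon_0>0$ is a small constant depending only on $f_a,f_b$. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants. These depend only on $f_a,f_b$ and, for the free book, on the initial state.

\begin{theorem}[Sharp thresholds]\label{thm:main}
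Under the assumptions above, the following hold.
\begin{enumerate}
\item In the free book, almost surely,
\[
\limsup_{t\to\infty}\frac{F_b(\kappa_b)-F_b(\beta_t)}{\sqrt{2\log\log t/t}}=\sigma_b,\qquad
\limsup_{t\to\infty}\frac{F_a(\alpha_t)-F_a(\kappa_a)}{\sqrt{2\log\log t/t}}=\sigma_a .
\]
\item Let $\epsilon:[0,\infty)\to[0,\epsilon_0]$ be nonincreasing. In the free book, the set of times $t$ at which $J_{\epsilon(t)}$ contains no orders is almost surely unbounded if
\[
\int_0^\infty\epsilon(t)^\gamma\,dt=\infty,
\]
and almost surely bounded otherwise. The same is true of the set of times at which $J_{\epsilon(t)}\subseteq(\beta_t,\alpha_t)$.
\item Start the book restricted to $J_\epsilon$ from the empty state. The mean time $m(\epsilon)$ that it takes to leave this state and return satisfies
\[
m(\epsilon)\asymp\epsilon^{-\gamma},\qquad 0<\epsilon\le\epsilon_0 .
\]
For $\epsilon=0$ the book is transient: with positive probability it never returns, and the number of orders in $J_0$ tends to infinity almost surely.
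\end{enumerate}
\end{theorem}

Part (1) shows in particular that $\kappa_b,\kappa_a$ are the thresholds of \cite{KY}. Parts (2) and (3) rest on an estimate for the joint law of the two best prices.

\begin{theorem}[Joint distribution at the thresholds]\label{thm:corner}
In the free book, and in the book restricted to $J_\epsilon$ and started empty,
\[
\BP(\beta_t\le\kappa_b+\epsilon,\ \alpha_t\ge\kappa_a-\epsilon)\asymp(\epsilon+t^{-1/2})^\gamma,
\qquad t\ge1,\quad 0\le\epsilon\le\epsilon_0 .
\]
\end{theorem}

\begin{theorem}[Shape near the thresholds]\label{thm:shape}
Consider the free book, and let $\epsilon\downarrow0$ and $t\to\infty$ with $\epsilon^2t\to\theta\in(0,\infty]$. For $\eta>0$ define $x(\eta),y(\eta)$ by
\[
F_b(x(\eta))=F_b(\kappa_b)+\eta\epsilon,\qquad F_a(y(\eta))=F_a(\kappa_a)-\eta\epsilon .
\]
Let $W$ be a planar Brownian motion with covariance $\Sigma$. Then, in the sense of finite-dimensional distributions,
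\[
\Bigl(\epsilon B_t(x(\eta),1),\ \epsilon A_t(0,y(\eta))\Bigr)_{\eta>0}\Longrightarrow
\Bigl(\sup_{0\le s<\theta}(W_1(s)-\eta s),\ \sup_{0\le s<\theta}(W_2(s)-\eta s)\Bigr)_{\eta>0}.
\]
\end{theorem}

\begin{remark}
The functions in Theorem~\ref{thm:shape} are monotone in $\eta$ and the limit is continuous, so the convergence in law also holds locally uniformly in $\eta$. For $\theta=\infty$ each coordinate of the limit is, up to scaling, the process of \cite[Theorem 2]{FS}. In this case $t$ may grow arbitrarily fast, so the theorem describes the long-run shape without reference to a stationary law.
\end{remark}

\begin{corollary}[Uniform arrivals]\label{cor:uniform}
Let $f_a=f_b=1$. Then $\kappa_b=1-\kappa_a=\kappa$, where $\log\frac{1-\kappa}{\kappa}=\frac1{1-\kappa}$, and
\[
\sigma_b^2=\sigma_a^2=\frac{1-\kappa}2+j,\qquad
\cos\frac\pi\gamma=\frac{1-\kappa-2j}{1-\kappa+2j},
\]
where
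\[
j=\kappa^2(1-\kappa)^3\int_\kappa^{1-\kappa}z\Bigl(\frac1z+\log\frac{1-z}z\Bigr)^3dz .
\]
\end{corollary}

Numerical integration gives $j\approx0.1147$, and hence $\sigma_b\approx0.711$, $\rho\approx-0.546$ and $\gamma\approx3.165$.

\subsection{Brief summary of notation}
For an interval $(x,y)$ put
\[
N=B(x,1)+A(0,y),\qquad Z=(Z_1,Z_2)=\int_{(x,1)}w_b\,dB+\int_{(0,y)}w_a\,dA,
\]
\[
I_b=\one\{\beta\le x\},\qquad I_a=\one\{\alpha\ge y\},\qquad I=I_b+I_a .
\]
In a restricted book we only use intervals lying between the infinite orders. We write $N^\epsilon,Z^\epsilon$ when the interval is $J_\epsilon$, so the event in Theorem~\ref{thm:corner} is $\{N_t^\epsilon=0\}$.

The generator of the book is $G$, and $M_t=Z_t-Z_0-\int_0^tGZ\,ds$ is the martingale part of $Z$. Its predictable covariance matrix is $\langle M\rangle_t=\int_0^t\Gamma\,ds$. The overshoot is $d=(\kappa_b-\beta)^++(\alpha-\kappa_a)^+$. Positive parts of vectors are taken coordinatewise, and $P:Q=\sum_{i,j}P_{ij}Q_{ij}$. The positive constants $c,C$ may change from line to line. They depend on $f_a,f_b$ and, only in statements about the free book, on the initial state.

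\section{Preliminary results: linear functionals.}\label{sec:prelim}

We begin with the properties of the weights. We then show that $Z$ is close to the pair of queue lengths, that it has nearly the drift of a normally reflected process, and that its covariance averages to $\Sigma$. Derivatives in the price variable are understood almost everywhere.

\begin{lemma}[Weights]\label{lm:weights}
Equations \eqref{eq:kappa} have a unique solution. The functions $u,v$ are Lipschitz and nonincreasing, with $0\le v\le u\le1$ and $u-v\ge c_*$. The functions $\pi_b,\pi_a$ are probability densities. On $[\kappa_b,\kappa_a]$,
\begin{gather}
(Su)'=vf_a,\qquad (Dv)'=-uf_b,\label{eq:ode}\\
S(z)\pi_b(z)=f_b(z)\int_z^{\kappa_a}\pi_a,\qquad D(z)\pi_a(z)=f_a(z)\int_{\kappa_b}^z\pi_b .\label{eq:balance}
\end{gather}
Finally, $\Sigma$ is positive definite and $\rho<0$.
\end{lemma}

\begin{proof}
With $\kappa_b=D^{-1}(V)$ and $\kappa_a=S^{-1}(V)$, the second equation in \eqref{eq:kappa} is equivalent to
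\[
\int_{\kappa_b}^{\kappa_a}\frac{V(V-D)}{S^2D}\,dF_a=1 .
\]
The left side vanishes at the value of $V$ for which $\kappa_b=\kappa_a$. From there it increases strictly and continuously, and it tends to infinity as $V\uparrow1$. So there is exactly one solution.

By \eqref{eq:kappa} and the choice of $c_*$ we have $v(\kappa_a)=0$, so $u$ and $v$ are continuous. Between the thresholds $u'=-c_*f_a/(S^2D)$ and $v'=-c_*f_b/(SD^2)$. Together with \eqref{eq:uv}, this gives \eqref{eq:ode} and the other claims about $u,v$.

Let $\varpi_b=\pi_b/f_b$ and $\varpi_a=\pi_a/f_a$. Then $\varpi_b+\varpi_a=V/(SD)$, since the two sides agree at $\kappa_b$ and have the same derivative. Hence $(S\varpi_b)'=-\pi_a$ and $(D\varpi_a)'=\pi_b$. Across the interval $S\varpi_b$ goes from $1$ to $0$ and $D\varpi_a$ from $0$ to $1$. This proves \eqref{eq:balance} and the normalization.

Strictly between the thresholds $0<v<u<1$, so the off-diagonal entries of $w_b^{\otimes2}$ and $w_a^{\otimes2}$ are negative. The direction of $w_b$ is not constant there, so $\Sigma$ is nonsingular.
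\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Integration in \eqref{eq:kappa} gives the equation for $\kappa$, and then $\pi_b(z)=(1-\kappa)(\frac1z+\log\frac{1-z}z)$ and $2u-1=\kappa\pi_b$. By symmetry $v(1-z)=1-u(z)$ and $\pi_a(1-z)=\pi_b(z)$. Thus $\Sigma_{11}=\Sigma_{22}=\int z\pi_b+j$ and $\Sigma_{12}=-\int z\pi_b+j$. Integrating \eqref{eq:balance} gives $\int z\pi_b=\int z\pi_a-\kappa$, and therefore $\int z\pi_b=(1-\kappa)/2$.
\end{proof}

For bounded weights $g_b,g_a$, the matching rule shows that $U=\int g_b\,dB+\int g_a\,dA$ has drift
\begin{equation}\label{eq:gen}
GU=\Bigl[\int_0^\alpha g_b\,dF_b-g_a(\alpha)D(\alpha)\Bigr]+\Bigl[\int_\beta^1g_a\,dF_a-g_b(\beta)S(\beta)\Bigr].
\end{equation}
Orders arrive at total rate $2$. So if the weights are bounded by $1$, then
\begin{equation}\label{eq:exp}
Ge^{\lambda U}\le e^{\lambda U}(\lambda\,GU+2\lambda^2),\qquad|\lambda|\le1 .
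\end{equation}
All functions to which we apply Dynkin's formula grow at most exponentially in the number of arrivals, so they are integrable.

\begin{lemma}[Drift]\label{lm:drift}
For any interval $(x,y)$,
\begin{equation}\label{eq:size}
\tfrac12c_*N\le\max(Z_1,Z_2),\qquad |Z_1|,|Z_2|\le N,
\end{equation}
and
\begin{equation}\label{eq:drift}
GZ=-\mu+(\ell,\ell)+\xi_b+\xi_a .
\end{equation}
Here, with oriented integrals in $\mu$,
\begin{align*}
\mu&=\int_{\kappa_b}^xw_b\,dF_b+\int_y^{\kappa_a}w_a\,dF_a, &
\ell&=\int_{\beta\wedge\kappa_b}^{\kappa_b}(1-v)\,dF_a+\int_{\kappa_a}^{\alpha\vee\kappa_a}u\,dF_b,\\
\xi_b&=I_bS(\beta)w_b(\beta)+\int_{\alpha\wedge x}^xw_b\,dF_b, &
\xi_a&=I_aD(\alpha)w_a(\alpha)+\int_y^{\beta\vee y}w_a\,dF_a .
\end{align*}
\end{lemma}

\begin{proof}
Evaluate $u,v$ at a price between $\beta$ and $\alpha$, and write $N_b=B(x,1)$, $N_a=A(0,y)$. By monotonicity, $Z_1\ge uN_b-vN_a$ and $Z_2\ge(u-1)N_b+(1-v)N_a$. Hence
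\[
(1-v)Z_1+vZ_2\ge(u-v)N_b,\qquad(1-u)Z_1+uZ_2\ge(u-v)N_a .
\]
This gives the first bound in \eqref{eq:size}. The second is clear.

Now evaluate \eqref{eq:gen} for $(g_b,g_a)=(u,-v)$ on all of $(0,1)$, using \eqref{eq:uv} and \eqref{eq:ode}. The first bracket equals $1-c_*/S(\kappa_b)$ for $\alpha\le\kappa_a$, and has derivative $uf_b$ above $\kappa_a$. The second equals $-c_*/D(\kappa_a)$ for $\beta\ge\kappa_b$, and has derivative $-(1-v)f_a$ below $\kappa_b$. Their sum is $1-V+\ell$. The weights $(1,-1)$ give zero, so $(u-1,1-v)$ also gives $1-V+\ell$.

It remains to subtract the contributions of bids in $(0,x]$ and asks in $[y,1)$. These are $\int_0^xw_b\,dF_b-\xi_b$ and $\int_y^1w_a\,dF_a-\xi_a$. Since $w_b=(1,0)$ below $\kappa_b$ and $w_a=(0,1)$ above $\kappa_a$, we obtain \eqref{eq:drift}.
\end{proof}

For $0\le\epsilon\le\epsilon_0$, call $(x,y)$ an \emph{$\epsilon$-window} if $x-\kappa_b$ and $\kappa_a-y$ both lie in $[\epsilon/\Lambda,\Lambda\epsilon]$. For such a window, $w_b=(1,0)+O(\epsilon)$ on $[0,x]$ and $w_a=(0,1)+O(\epsilon)$ on $[y,1]$. Also $\xi_b=0$ unless $I_b=1$, and $\xi_a=0$ unless $I_a=1$. Therefore
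\begin{equation}\label{eq:normal}
\begin{gathered}
GZ=-\mu+(p_bI_b,\,p_aI_a)+(\ell,\ell)+O(\epsilon I),\\
\mu=\bigl(F_b(x)-F_b(\kappa_b),\,F_a(\kappa_a)-F_a(y)\bigr)+O(\epsilon^2),\\
S(\beta)\le p_b\le2,\qquad D(\alpha)\le p_a\le2,\qquad 0\le\ell\le CI\,d .
\end{gathered}
\end{equation}
The first coordinate of $w_a$ is nonpositive. So, with $c_0=1/(2\Lambda^2)$ and $\epsilon_0$ small,
\begin{equation}\label{eq:dichotomy}
Z_1\le0\ \text{ if }I_b=1,\qquad GZ_1\le-c_0\epsilon+\ell\ \text{ if }I_b=0 .
\end{equation}
The same holds for $Z_2$ and $I_a$.

The total distance of the orders from their own thresholds is
\[
\CE=\int_{(x,1)}(z-\kappa_b)\,B(dz)+\int_{(0,y)}(\kappa_a-z)\,A(dz).
\]
Since the weights are Lipschitz, we have for $0<\delta\le\epsilon_0$
\begin{equation}\label{eq:E}
|Z-Z^+|\le\bigl|Z-(B(x,1),A(0,y))\bigr|\le C\CE,\qquad \CE\le\delta N+N^\delta .
\end{equation}

\begin{lemma}[Covariance]\label{lm:cov}
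For each $\epsilon$-window there is a matrix-valued linear functional $H$ of the book, with weights bounded by $C$, such that
\[
|H|\le C\CE,\qquad \Gamma=\Sigma+GH+O(\epsilon+I).
\]
\end{lemma}

\begin{proof}
On $[\kappa_b,\kappa_a]$ define the Lipschitz functions
\[
P(z)=S(z)w_b(z)^{\otimes2}+\int_z^{\kappa_a}w_a^{\otimes2}\,dF_a,\qquad
Q(z)=D(z)w_a(z)^{\otimes2}+\int_{\kappa_b}^zw_b^{\otimes2}\,dF_b .
\]
When $I=0$ we have $\Gamma=P(\beta)+Q(\alpha)+O(\epsilon)$. Consider, entry by entry, the linear system
\[
-(Sg_b)'-g_af_a=P',\qquad g_bf_b-(Dg_a)'=Q' .
\]
It has bounded coefficients, and $S,D$ are bounded below, so it has Lipschitz solutions. By \eqref{eq:ode}, the pairs $(u,-v)$ and $(u-1,1-v)$ solve the homogeneous system. Their boundary values $(g_b(\kappa_b),g_a(\kappa_a))$ are $(1,0)$ and $(0,1)$. We may therefore choose a solution with $g_b(\kappa_b)=g_a(\kappa_a)=0$. The function
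\[
P(\beta)+Q(\alpha)-\Bigl[\int_{\kappa_b}^\alpha g_b\,dF_b-g_a(\alpha)D(\alpha)+\int_\beta^{\kappa_a}g_a\,dF_a-g_b(\beta)S(\beta)\Bigr]
\]
is then constant on $[\kappa_b,\kappa_a]^2$. Integrate it against $\pi_b(\beta)\pi_a(\alpha)$. By \eqref{eq:balance} the bracket contributes zero, and the constant is $\Sigma$.

Extend $g_b,g_a$ continuously by constants, and set $H=\int_{(x,1)}g_b\,dB+\int_{(0,y)}g_a\,dA$. The boundary values give $|H|\le C\CE$. When $I=0$, the bracket is $GH+O(\epsilon)$ by \eqref{eq:gen}. When $I\geq1$, it suffices that $\Gamma$ and $GH$ are bounded.
\end{proof}

\begin{lemma}[Moment bounds]\label{lm:moments}
Consider the free book and an $\epsilon$-window. For $t\geq0$ let $R=\min(\sqrt{1+t},1/\epsilon)$, and let $\tau=\sup\{s\le t:\beta_s\le x\}$, with $\sup\emptyset=0$.
\begin{enumerate}
\item For all $z>0$, $\BP(\sup_{s\ge t}d_s\ge z)\le Ce^{-cz^2t}$.
\item $\BE N_t\le CR$, \ $\BE\CE_t\le C\sqrt R$, \ and \ $\epsilon\,\BE(t-\tau)\le CR$.
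\item If $0\le t_1\le t$ and $t-t_1\le LR^2$, then
\[
\BE\int_{t_1}^tI\,ds\le C_LR,\qquad\BE\int_{t_1}^t\ell\,ds\le C_L\sqrt R,\qquad
\BE\Bigl|\int_{t_1}^t(\Gamma-\Sigma)\,ds\Bigr|\le C_LR .
\]
\end{enumerate}
The bound $\BE N^\epsilon_t\le CR$ also holds in the book restricted to $J_\epsilon$ and started empty.
\end{lemma}

\begin{proof}
(1) Take $0<x'<\kappa_b$ and $a=F_b(\kappa_b)-F_b(x')$. Let $Y$ be the first coordinate of $Z$ for the interval $(x',\kappa_a)$. By \eqref{eq:drift},
\begin{equation}\label{eq:outside}
GY\ge a+\ell,\ \text{ with equality if }\beta>x';\qquad Y\le0\ \text{ if }\beta\le x' .
\end{equation}
By \eqref{eq:exp}, $\exp(-aY_s/4+a^2s/8)$ is a supermartingale. Its maximal inequality bounds the probability that $\beta_s\le x'$ for some $s\ge t$ by $Ce^{-a^2t/8}$. The argument for asks is the same, and (1) follows. In particular, for every $a\ge0$,
\begin{equation}\label{eq:ell}
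\BE\int_0^t(\ell_s-a)^+ds\le C\int_0^t\!\!\int_a^\infty e^{-cz^2s}\,dz\,ds\le C\min(\sqrt t,1/a).
\end{equation}

(2) Put $a=c_0\epsilon/3$. By \eqref{eq:dichotomy} we have $Z_1(\tau)\le C$, and
\begin{equation}\label{eq:last}
Z_1(t)+a(t-\tau)\le C+\sup_{s\le t}\bigl[M_1(t)-M_1(s)-a(t-s)\bigr]+\int_0^t(\ell_s-a)^+ds .
\end{equation}
The supremum has mean at most $C\sqrt t$ by Doob's inequality. If $\epsilon>0$, let $m_j$ be the supremum of $|M_1(t)-M_1(s)|$ over $(t-2^j\epsilon^{-2})^+\le s\le t$. The Burkholder--Davis--Gundy inequality gives $\BE m_j^4\le C4^j\epsilon^{-4}$. The supremum in \eqref{eq:last} is at most $m_0+\sum_{j\ge1}(m_j-c2^j/\epsilon)^+$. Since $(m-b)^+\le m^4/b^3$, its mean is at most $C/\epsilon$.

By \eqref{eq:ell}, the nonnegative right side of \eqref{eq:last} thus has mean at most $CR$. The same applies to $Z_2$. Now \eqref{eq:size} bounds $\BE N_t$, and then \eqref{eq:last} bounds $\BE(t-\tau)$. For $\CE_t$ use \eqref{eq:E} with $\delta=\epsilon_0R^{-1/2}$, together with $\BE N^\delta_t\le C/\delta$. In the restricted book $\ell=0$, and the proof of the bound on $\BE N_t$ is unchanged.

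(3) By \eqref{eq:normal}, $GZ_1\ge S(\beta)I_b-C\epsilon$. Hence
\[
\BE\int_{t_1}^tS(\beta)I_b\,ds\le\BE N_t+\BE N_{t_1}+C\epsilon(t-t_1)\le C_LR .
\]
By (1), the total time with $\beta<\kappa_b/2$ has finite mean. This and the same argument for asks give the first bound. The second follows from $\ell\le aI+(\ell-a)^+$ and \eqref{eq:ell}, with $a=R^{-1/2}$. The third follows from Lemma~\ref{lm:cov}, because $\int_{t_1}^tGH\,ds$ is $H_t-H_{t_1}$ minus a martingale increment of variance at most $C(t-t_1)$.
\end{proof}

\section{Proof of main results.}\label{sec:proofs}

The moment bounds are enough for Theorem~\ref{thm:main}(1) and Theorem~\ref{thm:shape}, which we prove last. For the other results the errors must be small relative to the probability being estimated. The plan is as follows.
\begin{enumerate}
\item We construct a solution $\Psi$ of the backward equation for normally reflected Brownian motion in the quadrant. It concentrates at the corner as the remaining time $s$ decreases, and has size $s^{-\gamma/2}$.
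\item We show that $\Psi$, evaluated along $Z$, has almost constant mean. The error is a small multiple of the best constant in the upper bound that we seek, so that constant can be bounded.
\item We transfer the resulting estimates to the free book and apply Borel--Cantelli arguments.
\end{enumerate}

We shall use one elementary fact several times. If $N^\epsilon_t\le n$, then at most $n$ arrivals, of asks below $\kappa_b$ and bids above $\kappa_a$, remove all the orders counted by $N^\epsilon_t$. Hence, uniformly in $\epsilon$,
\begin{equation}\label{eq:clear}
\BP(N^\epsilon_{t+1}=0\mid\mathcal F_t)\ge c_n>0\quad\text{on }\{N^\epsilon_t\le n\},
\end{equation}
where $\mathcal F_t$ is the history up to time $t$.

\subsection{A test function.}
The map $\Sigma^{-1/2}$ sends the quadrant $[0,\infty)^2$ to a wedge of angle $\arccos(-\rho)=\pi/\gamma$. Let $\vartheta(\zeta)$ be the polar angle of $\Sigma^{-1/2}\zeta$, measured so that the wedge is $0\le\vartheta\le\pi/\gamma$. Choose a smooth $2\pi$-periodic function $\chi$ equal to $\sin\gamma\vartheta$ on this range, and put
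\[
h(\zeta)=|\Sigma^{-1/2}\zeta|^\gamma\chi(\vartheta(\zeta)).
\]
Then $h$ is homogeneous of degree $\gamma$, and $h\in C^2(\BR^2)$ because $\gamma>2$. In the quadrant $\Sigma:\nabla^2h=0$, with $h>0$ in the interior and $h=0$ on the sides. For $s>0$ and $z,\mu\in\BR^2$ define
\[
k(s,\zeta)=s^{-\gamma-1}h(\zeta)\exp\Bigl(-\frac{|\Sigma^{-1/2}(\zeta-\mu s)|^2}{2s}\Bigr),\qquad
\Psi(s,z)=\int_{z_1}^\infty\!\!\int_{z_2}^\infty k(s,\zeta)\,d\zeta_2\,d\zeta_1 .
\]

\begin{lemma}[Test function]\label{lm:test}
The following hold, with constants that are uniform as long as $|\mu|\sqrt s$ is bounded.
\begin{enumerate}
\item For $i=0$, $j\le3$ and for $i=1$, $j\le2$, the derivative $\partial_s^i\nabla^j\Psi$ is continuous, and
\[
|\partial_s^i\nabla^j\Psi(s,z)|\le Cs^{-(\gamma+2i+j)/2}e^{-c|z^+|^2/s},\qquad z\in\BR^2 .
\]
\item For $z\in[0,\infty)^2$ we have $\partial_s\Psi=\frac12\Sigma:\nabla^2\Psi-\mu\cdot\nabla\Psi$. If moreover $z_i=0$, then $\partial_i\Psi=0$.
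\item For every $L$, $\Psi(s,z)\ge c_Ls^{-\gamma/2}$ on $[0,L\sqrt s]^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\le1$ and $j\le2$, homogeneity gives
\[
|\partial_s^i\nabla^jk|\le Cs^{-1-(\gamma+2i+j)/2}e^{-c|\zeta|^2/s}.
\]
Write $\Psi(s,z)=\int_{[0,\infty)^2}k(s,z+\zeta)\,d\zeta$ and differentiate under the integral. This proves (1) for $j\le2$. For $j=3$, differentiate twice the identity
\[
\partial_1\Psi(s,z)=-\int_0^\infty k(s,z_1,z_2+\zeta_2)\,d\zeta_2
\]
and its analogue for $\partial_2\Psi$. These identities also give the boundary conditions in (2).

Up to a constant, $k$ is $h(\zeta/s)$ times the Gaussian density of mean $\mu s$ and covariance $\Sigma s$. That density solves the equation in (2). By the product rule, so does $k$ wherever $\Sigma:\nabla^2h=0$. Integration gives the equation for $\Psi$. Finally, (3) follows by scaling, since $h>0$ inside the quadrant.
\end{proof}

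\subsection{Confined books.}
In this subsection $Z,N,I,\CE,H,\mu$ refer to $J_\epsilon$, and $\Psi$ is built from this $\mu$. For large $T$, call a book \emph{$T$-confined} if $0\le\epsilon\le T^{-1/2}$ and the book is restricted to an interval $(x_0,y_0)$ with
\[
J_\epsilon\subseteq(x_0,y_0)\subseteq(\kappa_b-T^{-1/3},\kappa_a+T^{-1/3}).
\]
The initial orders in $(x_0,y_0)$ are arbitrary. No constant in this subsection depends on them, or on $\epsilon,x_0,y_0$. A $T$-confined book is also $t$-confined for every large $t\le T$.

\begin{lemma}[Comparison]\label{lm:compare}
There are constants $C$ and $r_1$ with the following property. Consider a $T$-confined book with deterministic initial state. Let $r_1\le r\le\sqrt T$, and suppose that $K\ge1$ satisfies
\begin{equation}\label{eq:K}
\BP(N_t\le R)\le KR^\gamma t^{-\gamma/2}\qquad\text{for all }R\ge r,\ 0<t\le T .
\end{equation}
Then
\begin{equation}\label{eq:compare}
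\bigl|\BE\Psi(r^2,Z_T^+)-\BE\Psi(r^2+T/2,Z_{T/2}^+)\bigr|\le CKr^{-1/3}T^{-\gamma/2}.
\end{equation}
\end{lemma}

\begin{proof}
We take $r_1$ large, so that $T$ is large as well. In \eqref{eq:normal} we then have $p_b,p_a\ge c$ and $\ell\le CT^{-1/3}I$. We use $\Psi(s,\cdot)$ only for $r^2\le s\le3T/2$, where $|\mu|\sqrt s\le C$.

{\bf Step 1: large initial states.} Suppose that $N_0>T^{3/4}$. By \eqref{eq:size}, $Z_i(0)\ge cT^{3/4}$ for some $i$. By \eqref{eq:normal}, $GZ_i\ge-CT^{-1/2}$. So \eqref{eq:exp} gives, for $t\le T$,
\[
\BE e^{-N_t/\sqrt T}\le\BE e^{-Z_i(t)/\sqrt T}\le Ce^{-cT^{1/4}} .
\]
By Lemma~\ref{lm:test}(1) and \eqref{eq:size}, both expectations in \eqref{eq:compare} are $O(e^{-cT^{1/4}})$, and \eqref{eq:compare} holds. From now on we assume that $N_0\le T^{3/4}$.

For a scale $R\in[r,3\sqrt T]$ put
\[
\omega=e^{-N/R},\qquad\Pi=KR^\gamma T^{-\gamma/2}.
\]
Summing \eqref{eq:K} over the multiples of $R$ shows that, for each fixed $a>0$,
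\begin{equation}\label{eq:omega}
\BE\,\omega_t^a\le C_a\Pi,\qquad T/4\le t\le T .
\end{equation}

{\bf Step 2: orders away from the thresholds.} Let
\[
\delta=R^{-1/3},\qquad\lambda=c_0\delta/8,\qquad\Phi=e^{\lambda Z_1^\delta}+e^{\lambda Z_2^\delta}.
\]
Since $cT^{-1/6}\le\delta\le r_1^{-1/3}$, we have $\epsilon\le\delta\le\epsilon_0$ and $\ell\le c_0\delta/2$. By \eqref{eq:dichotomy} for $J_\delta$, each coordinate satisfies either $Z_i^\delta\le0$ or $GZ_i^\delta\le-4\lambda$. So \eqref{eq:exp} gives $G\Phi\le-2\lambda^2\Phi+C$. An arrival changes $\log\omega$ by at most $1/R$, and $\lambda^2=cR^{-2/3}$. For large $r_1$ it follows that
\[
G(\Phi\omega)\le(-2\lambda^2+C/R)\Phi\omega+C\omega\le-\lambda^2\Phi\omega+C\omega .
\]
Consequently
\[
\BE\,\Phi_t\omega_t\le2e^{\lambda T^{3/4}-\lambda^2t}+C\int_0^te^{-\lambda^2(t-t')}\,\BE\,\omega_{t'}\,dt' .
\]
Let $t\in[T/2,T]$. As $\lambda\ge cT^{-1/6}$, the first term and the integral over $[0,T/4]$ are $O(e^{-cT^{2/3}})$, which is $O(\Pi)$. Using \eqref{eq:omega} on the remaining range, we get
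\begin{equation}\label{eq:Phi}
\BE\,\Phi_t\omega_t\le CR^{2/3}\Pi,\qquad T/2\le t\le T .
\end{equation}

For every real $z$,
\[
z^+\le R^{2/3}+\lambda^{-1}e^{\lambda(z-R^{2/3})}\le R^{2/3}+CR^{-2}e^{\lambda z}.
\]
By \eqref{eq:size} this gives $N^\delta\le C(R^{2/3}+R^{-2}\Phi)$. Also $\delta N\omega\le R^{2/3}$. Hence \eqref{eq:E} yields the pointwise bound
\begin{equation}\label{eq:collapse}
(R^{2/3}+\CE)\,\omega^2\le C(R^{2/3}+R^{-2}\Phi)\,\omega .
\end{equation}

{\bf Step 3: time on the boundary.} Let $\phi(z)=(1+e^{z_1/2R})^{-1}(1+e^{z_2/2R})^{-1}$. Then $|\nabla^j\phi|\le CR^{-j}\phi$ for $j\le2$. By \eqref{eq:size},
\[
\phi(Z)\le\omega^{c_*/4},\qquad\partial_i\phi(Z)\le-\frac{\omega}{16R}\quad(i=1,2).
\]
Since $\epsilon\le3/R$, \eqref{eq:normal} gives $GZ_1\ge cI_b-C/R$ and $GZ_2\ge cI_a-C/R$. By Taylor's formula,
\[
G\phi(Z)\le-cR^{-1}I\omega+CR^{-2}\phi(Z).
\]
Apply Dynkin's formula and \eqref{eq:omega}. For every interval $\mathcal T\subseteq[T/2,T]$ of length at most $R^2$, we obtain
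\begin{equation}\label{eq:local}
\BE\int_{\mathcal T}I\omega\,dt\le CR\,\Pi .
\end{equation}

{\bf Step 4: the corrected test function.} For $t\in[T/2,T]$ put $s=r^2+T-t$ and
\[
f=\Psi(s,Z)-\tfrac12\nabla^2\Psi(s,Z):H .
\]
Split $[T/2,T]$ into the intervals $\mathcal T_R$ on which $R/2\le\sqrt s<R$, for $R=2r,4r,8r,\dotsc$. Each has length at most $R^2$, and only values $R\le3\sqrt T$ occur. Fix one of them and let $\Theta=R^{-\gamma}\omega^2$.

On the segment from $Z$ to $Z^+$ the positive part is constant. By Lemma~\ref{lm:test}(1) and \eqref{eq:size}, the derivatives listed in that lemma therefore satisfy
\[
|\partial_s^i\nabla^j\Psi|\le C\Theta R^{-2i-j}
\]
within distance $2$ of this segment. By \eqref{eq:E}, the segment has length at most $C\CE$.

In the following formulas the derivatives are evaluated at $(s,Z)$. The jumps of $Z$ and $H$ are bounded, and $|H|\le C\CE$. Taylor's formula gives
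\begin{align*}
G\Psi&=\nabla\Psi\cdot GZ+\tfrac12\nabla^2\Psi:\Gamma+O(\Theta R^{-3}),\\
G(\nabla^2\Psi:H)&=\nabla^2\Psi:GH+O\bigl(\Theta(1+\CE)R^{-3}\bigr),\\
\partial_tf&=-\partial_s\Psi+O(\Theta\CE R^{-4}).
\end{align*}
By Lemma~\ref{lm:cov},
\[
\nabla^2\Psi:(\Gamma-GH)=\nabla^2\Psi:\Sigma+O\bigl(\Theta(R^{-3}+IR^{-2})\bigr).
\]
If $I_b=1$ then $Z_1^+=0$, so $\partial_1\Psi$ vanishes at $Z^+$ and is $O(\Theta\CE R^{-2})$ at $Z$. The same holds for $I_a$ and $\partial_2\Psi$. Moreover $\ell+\epsilon I\le CR^{-2/3}I$. So \eqref{eq:normal} gives
\[
\nabla\Psi\cdot GZ=-\mu\cdot\nabla\Psi+O\bigl(\Theta I(\CE+R^{1/3})R^{-2}\bigr).
\]
Finally, $-\partial_s\Psi+\frac12\Sigma:\nabla^2\Psi-\mu\cdot\nabla\Psi$ vanishes at $Z^+$, so it is $O(\Theta\CE R^{-3})$ at $Z$. Adding these estimates and using \eqref{eq:collapse}, we find
\begin{align*}
|(\partial_t+G)f|&\le C\Theta(R^{2/3}+\CE)(R^{-3}+IR^{-2})\\
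&\le CR^{-\gamma}\bigl(R^{-7/3}\omega+R^{-4/3}I\omega+R^{-4}\Phi\omega\bigr).
\end{align*}
By \eqref{eq:omega}, \eqref{eq:local} and \eqref{eq:Phi},
\[
\BE\int_{\mathcal T_R}|(\partial_t+G)f|\,dt\le CR^{-\gamma-1/3}\Pi=CKR^{-1/3}T^{-\gamma/2}.
\]
The sum over $R$ is geometric. So Dynkin's formula bounds $|\BE f_T-\BE f_{T/2}|$ by the right side of \eqref{eq:compare}.

At each of the times $T/2$ and $T$, with the corresponding $R$, we have $|f-\Psi(s,Z^+)|\le C\Theta\CE/R$. By \eqref{eq:collapse}, \eqref{eq:omega} and \eqref{eq:Phi}, this has mean at most $CKR^{-1/3}T^{-\gamma/2}$. The proof is complete.
\end{proof}

\begin{proposition}[Small confined books]\label{prop:confined}
There is a constant $T_0$ such that the following hold for every $T$-confined book with $T\ge T_0$. The initial state may be random, provided it is independent of the arrivals.
\begin{enumerate}
\item $\BP(N_T\le R)\le CR^\gamma T^{-\gamma/2}$ for all $R\ge1$.
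\item For every $L$ there are $c_L>0$ and $T_L$ such that, if $T\ge T_L$ and $\BP(N_{T/2}\le L\sqrt T)\ge\frac12$, then $\BP(N_{T+1}=0)\ge c_LT^{-\gamma/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
First let the initial state be deterministic. Fix $r_0\ge r_1$, and let $K\ge1$ be the least constant for which \eqref{eq:K} holds with $r=r_0$. It is finite, being at most $T^{\gamma/2}$.

Let $t\le T$ and $r_0\le R\le\sqrt t$. Apply Lemma~\ref{lm:compare} with $(t,R)$ in place of $(T,r)$. With Lemma~\ref{lm:test} this gives
\[
cR^{-\gamma}\,\BP(N_t\le R)\le\BE\Psi(R^2,Z_t^+)\le C(1+Kr_0^{-1/3})\,t^{-\gamma/2}.
\]
For $R>\sqrt t$, the inequality in \eqref{eq:K} holds with constant $1$. By minimality, $K\le C+Cr_0^{-1/3}K$, where $C$ does not depend on $r_0$. Choose $r_0$ so that $Cr_0^{-1/3}\le\frac12$. Then $K\le2C$. This proves (1) for $R\ge r_0$, and hence for $R\ge1$.

We have also shown that \eqref{eq:compare} holds for $r_0\le r\le\sqrt T$, with $K$ bounded independently of the initial state. By averaging, both this and (1) extend to random initial states.

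Under the hypothesis of (2), Lemma~\ref{lm:test}(3) gives $\BE\Psi(r^2+T/2,Z_{T/2}^+)\ge c_LT^{-\gamma/2}$ for all $r\le\sqrt T$. Choose $r=r(L)$ so that the error in \eqref{eq:compare} is at most half of this. For $T\ge r^2$, Lemma~\ref{lm:test}(1) and \eqref{eq:size} then give
\[
\BE e^{-N_T/r}\ge c_L'T^{-\gamma/2}.
\]
By (1), the event $\{N_T>n\}$ contributes at most $CT^{-\gamma/2}\sum_{j>n}j^\gamma e^{-j/r}$ to this mean. So $\BP(N_T\le n)\ge\frac12c_L'T^{-\gamma/2}$ for some $n=n(L)$. Now apply \eqref{eq:clear}.
\end{proof}

\subsection{The joint distribution and the recurrence properties.}

\begin{proof}[Proof of Theorem~\ref{thm:corner}]
Consider the free book. Given a large $t$ and a time $t_1\in[t/2,t]$, form an auxiliary book at time $t_1$ as follows. Keep the orders in $(\kappa_b-t^{-1/3},\kappa_a+t^{-1/3})$, place infinite orders at the two ends, and use the same later arrivals. This book is $T$-confined for every large $T\le\min(t,\epsilon^{-2})$. If the overshoot of the free book stays below $t^{-1/3}$ from time $t/2$ on, then the two books have the same best prices and the same $N^\epsilon$ from time $t_1$ on. By Lemma~\ref{lm:moments}(1), this fails with probability at most $Ce^{-ct^{1/3}}$.

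Let $0\le s\le t$ and $\CA\in\mathcal F_s$. Take $T=\min((t-s)/2,\epsilon^{-2})$ and $t_1=t-T$. Proposition~\ref{prop:confined}(1), applied conditionally on $\mathcal F_{t_1}$, gives
\begin{equation}\label{eq:twotime}
\BP(\CA\cap\{N_t^\epsilon=0\})\le C\bigl(\epsilon+(1+t-s)^{-1/2}\bigr)^\gamma\BP(\CA)+Ce^{-ct^{1/3}} .
\end{equation}
If $T<T_0$, this inequality is trivial. The case $s=0$ is the upper bound of the theorem.

For the lower bound take $T=\min(t/4,\epsilon^{-2})$. By Lemma~\ref{lm:moments}(2), $\BE N_s^\epsilon\le C\sqrt T$ for all $s\le t$. Suppose first that $T$ exceeds a sufficiently large constant, and let $t_1=t-T-1$. By Markov's inequality, the auxiliary book satisfies the hypothesis of Proposition~\ref{prop:confined}(2) with a fixed $L$. Hence
\[
\BP(N_t^\epsilon=0)\ge c_LT^{-\gamma/2}-Ce^{-ct^{1/3}}\ge cT^{-\gamma/2}.
\]
If $T$ is below that constant, then $\BE N_{t-1}^\epsilon\le C$, and \eqref{eq:clear} gives $\BP(N_t^\epsilon=0)\ge c$.

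The book restricted to $J_\epsilon$ is itself $T$-confined for large $T\le\epsilon^{-2}$. So the same proof applies to it without an auxiliary book.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
The restricted book leaves the empty state at rate $\nu=\int_{J_\epsilon}(f_a+f_b)\asymp1$, and regenerates at each return. By the renewal reward theorem,
\[
\frac1t\int_0^t\BP(N_s^\epsilon=0)\,ds\to\frac1{\nu\,m(\epsilon)},
\]
where the limit is zero if $m(\epsilon)=\infty$. Theorem~\ref{thm:corner} gives $m(\epsilon)\asymp\epsilon^{-\gamma}$ for $\epsilon>0$.

Let $\epsilon=0$ and $R\geq1$. After any stopping time, there is probability $e^{-2}$ that no order arrives for one unit of time. So for large $n$, by Proposition~\ref{prop:confined}(1),
\[
\BP\bigl(N_t^0\le R\text{ for some }t\in[n-1,n]\bigr)\le e^2\,\BP(N_n^0\le R)\le CR^\gamma n^{-\gamma/2}.
\]
This is summable because $\gamma>2$. Thus $N_t^0\to\infty$ almost surely, and the return probability is less than $1$.
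\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
The second set of times is contained in the first. It therefore suffices to show that the first is bounded when the integral converges, and that the second is unbounded when it diverges.

{\bf Convergence.} Suppose that $J_\epsilon=(x,y)$ contains no orders at time $t$, but $N_t^\epsilon>0$. Then $\beta_t\ge y$ or $\alpha_t\le x$. By symmetry we consider the first case. Let $[s,t]$ be the longest time interval ending at $t$ on which $\beta\ge y$. During it no bid leaves $(x,y)$, and every bid arriving there joins the book. So no bid was in $(x,y)$ at time $s$, and none arrived there during $(s,t]$. If $s>0$, a bid joined the book at time $s$ at a price at least $y$, and it follows that $N_{s-}^\epsilon=0$. Summing over the arrival times $s$, we bound the probability of this case by
\[
e^{-ct}+\int_0^t\BP(N_s^\epsilon=0)\,e^{-c(t-s)}\,ds .
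\]
By Theorem~\ref{thm:corner}, $J_\epsilon$ is therefore free of orders at time $t\geq1$ with probability at most $C(\epsilon+t^{-1/2})^\gamma$.

For $t\in[n-1,n]$ we have $J_{\epsilon(n-1)}\subseteq J_{\epsilon(t)}$. Using a unit of time without arrivals as before, we get
\[
\BP\bigl(J_{\epsilon(t)}\text{ contains no orders for some }t\in[n-1,n]\bigr)\le C\bigl(\epsilon(n-1)^\gamma+n^{-\gamma/2}\bigr).
\]
The right side is summable, and the Borel--Cantelli lemma applies.

{\bf Divergence.} Put $\epsilon_n=\epsilon(n+1)$, $\CA_n=\{N_n^{\epsilon_n}=0\}$ and $p_n=\BP(\CA_n)$. By Theorem~\ref{thm:corner}, $p_n\ge c\epsilon_n^\gamma$, so $\sum p_n=\infty$. By \eqref{eq:twotime}, for $m<n$,
\[
\BP(\CA_m\cap\CA_n)\le Cp_m\bigl(p_n+(n-m)^{-\gamma/2}\bigr)+Ce^{-cn^{1/3}} .
\]
As $\gamma>2$, the Kochen--Stone inequality \cite{KS} yields
\[
\BP(\CA_n\text{ infinitely often})\ge\limsup_{j\to\infty}\frac{(\sum_{n\le j}p_n)^2}{\sum_{m,n\le j}\BP(\CA_m\cap\CA_n)}>0 .
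\]

We finish with a zero--one argument of the kind used in \cite{Yudovina,KY}. Two finite books that receive the same arrivals, and initially differ by one order, differ by one order at all later times \cite[Lemma 3.1]{KY}. Emptying the book at a fixed time thus changes the later values of $N_n^{\epsilon_n}$ by a bounded amount. So $\{\liminf_nN_n^{\epsilon_n}<\infty\}$ is a tail event of the arrival process. It has positive probability, hence probability $1$. By \eqref{eq:clear} and the conditional Borel--Cantelli lemma, almost surely $N_{n+1}^{\epsilon(n+1)}=0$ for infinitely many $n$.
\end{proof}

\subsection{The iterated logarithm.}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
We treat bids; asks are symmetric. Here $Z,M,I,\CE$ refer to $J_0$, and $\varphi(t)=\sqrt{2t\log\log t}$. By Lemma~\ref{lm:moments}(3), $\BE|\langle M_1\rangle_t-\sigma_b^2t|\le C\sqrt{1+t}$. The Borel--Cantelli lemma along $t=n^4$, and monotonicity, give $\langle M_1\rangle_t/t\to\sigma_b^2$ almost surely.

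We use Strassen's law for martingales, in the following form (see \cite{Strassen} and \cite[Chapter 4]{HH}). Suppose that the increments of a discrete-time martingale $X$ have uniformly bounded conditional fourth moments, and that the sum of the first $n$ conditional variances is almost surely asymptotic to $\sigma^2n$, with $\sigma>0$. Interpolate $X$ linearly. Then almost surely the functions $s\mapsto X(st)/\varphi(t)$ on $[0,1]$ are relatively compact as $t\to\infty$. Their uniform limit points are exactly the absolutely continuous $g$ with $g(0)=0$ and $\int_0^1(g')^2\le\sigma^2$.

This applies to $M_1$ at integer times, because its summed conditional variances differ from $\langle M_1\rangle_n$ by a martingale with bounded increments. The conclusion extends to $M_1$ itself, whose oscillation on $[n,n+1]$ is almost surely $O(\log n)$.

Fix $q>1$ and $b>0$. For large $n$ let $t_n=q^n$, and define $x_n<\kappa_b$ by
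\[
F_b(\kappa_b)-F_b(x_n)=a_n:=b\,\varphi(t_n)/t_n .
\]
The process $Y^n=Z_1+B(x_n,\kappa_b]$ satisfies \eqref{eq:outside} with $x'=x_n$ and $a=a_n$. Its martingale part is $M_1+M^n$, where $M^n$ is that of $B(x_n,\kappa_b]$. The latter process jumps at rate at most $a_n+I_b$. So $\BE\sup_{t\le t_n}|M_t^n|^2\le C\varphi(t_n)$, by Doob's inequality and Lemma~\ref{lm:moments}(3). The same lemma, Markov's inequality and the Borel--Cantelli lemma now give, almost surely,
\begin{equation}\label{eq:small}
\sup_{t\le t_n}|M_t^n|+\int_0^{t_n}\ell\,ds+\CE_{t_n}=o(\sqrt{t_n}).
\end{equation}

Suppose that $b>q\sigma_b$. If $\beta_t\le x_n$ for some $t\in[t_{n-1},t_n]$, then
\[
0\ge Y_t^n\ge M_1(t)+a_nt_{n-1}-o(\sqrt{t_n})\ge(b/q-\sigma_b-o(1))\,\varphi(t_n).
\]
This is impossible for large $n$. Since $a_n\le b\varphi(t)/t$ on $[t_{n-1},t_n]$, the upper limit in the theorem is at most $b$.

Suppose that $b<\sigma_b/q$. The function $g(s)=-\sigma_bs$ is a limit point, and $\varphi(t)/t\ge\varphi(t_n)/(qt_n)$ for $t\in[t_n,t_{n+1}]$. Hence, along infinitely many $n$,
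\[
\sup_{s\le t_{n-1}}\bigl[M_1(t_n)-M_1(s)+a_n(t_n-s)\bigr]\le-\bigl((\sigma_b/q-b)(1-1/q)-o(1)\bigr)\varphi(t_n).
\]
Take a large such $n$, and suppose that $\beta>x_n$ throughout $[t_{n-1},t_n]$. Let $s\le t_{n-1}$ be the supremum of the earlier times with $\beta\le x_n$, or $0$ if there are none. Then $Y_s^n\le C$, and \eqref{eq:outside} and \eqref{eq:small} give $Y_{t_n}^n\le-c\varphi(t_n)$. But $Y^n\ge Z_1\ge-C\CE$ by \eqref{eq:E}, which contradicts \eqref{eq:small}. So for some $t\in[t_{n-1},t_n]$,
\[
F_b(\kappa_b)-F_b(\beta_t)\ge a_n\ge b\,\varphi(t)/(qt).
\]
The upper limit is thus at least $b/q$. Letting $q\downarrow1$ and $b\to\sigma_b$ in the two cases completes the proof.
\end{proof}

\subsection{The shape of the book.}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Fix finitely many values of $\eta$. Constants may depend on them and on $\theta$. Each interval $(x(\eta),y(\eta))$ is an $\eta\epsilon$-window. Fix $L>0$ and let $t_1=(t-L\epsilon^{-2})^+$, so that $\epsilon^2(t-t_1)\to L\wedge\theta$.

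For each window, consider the martingale $s\mapsto\epsilon(M(t_1+s\epsilon^{-2})-M(t_1))$. Its jumps are $O(\epsilon)$, and by Lemma~\ref{lm:moments}(3) its predictable covariance converges in probability to $\Sigma s$ for every $s$. These two properties imply that it converges in law to Brownian motion with covariance $\Sigma$ \cite[Theorem 7.1.4]{EK}.

The limit is the same Brownian motion for all the windows. Indeed, the difference of the functionals $Z$ of two windows jumps at rate at most $C\epsilon+I$, where $I$ refers to the smaller window. By Lemma~\ref{lm:moments}(3), the difference of the two rescaled martingales has second moment $O(\epsilon)$.

Now fix a window and put $X(s)=M_1(t)-M_1(s)-\eta\epsilon(t-s)$. By \eqref{eq:normal}, for $t_1\le s\le t$,
\begin{equation}\label{eq:skorokhod}
\Bigl|Z_1(t)-Z_1(s)-X(s)-\int_s^tp_bI_b\Bigr|\le\int_{t_1}^t(\ell+C\epsilon I+C\epsilon^2).
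\end{equation}
By Lemma~\ref{lm:moments}(3), the right side has mean at most $C_L\epsilon^{-1/2}$.

At a deterministic time $s$ we have $Z_1(s)\ge-C\CE_s$, and $\BE\CE_s\le C\epsilon^{-1/2}$. Apply \eqref{eq:skorokhod} at a fixed number of equally spaced times in $[t_1,t]$. The rescaled process $\epsilon X$ has a continuous limit, so we may afterwards let the number of times grow. This gives
\[
\epsilon Z_1(t)\ge\epsilon\sup_{t_1\le s\le t}X(s)-o(1)
\]
in probability. On the event $\{\tau\ge t_1\}$, the choice $s=\tau$ gives the matching upper bound, because $Z_1(\tau)\le C$ and $I_b=0$ on $(\tau,t]$. By Lemma~\ref{lm:moments}(2), $\BP(\tau<t_1)\le C/L$ with $C$ independent of $L$.

The same argument applies to $Z_2$. By \eqref{eq:E}, $\epsilon Z(t)$ differs from the pair of rescaled queue lengths by a quantity of mean $O(\sqrt\epsilon)$. Reversing time in the limiting Brownian motion turns the limit of $\epsilon\sup X$ into $\sup_{s\le L\wedge\theta}(W_1(s)-\eta s)$, jointly over the windows and the two coordinates. Letting $L\to\infty$ proves the theorem.
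\end{proof}

\section{Discussion.}\label{sec:discussion}

\subsection{The largest spreads.}
Each best price passes its threshold infinitely often, yet the spread of the free book is eventually smaller than the distance between the thresholds. More precisely, for $p>0$, the inequality
\[
\alpha_t-\beta_t\ge\kappa_a-\kappa_b-t^{-p}
\]
holds at arbitrarily large times with probability $1$ if $p\le1/\gamma$, and with probability $0$ if $p>1/\gamma$. The first claim is Theorem~\ref{thm:main}(2) with $\epsilon(t)=\frac12t^{-p}$ for large $t$. For the second we may assume that $p<1/2$. By Theorem~\ref{thm:main}(1), the inequality then forces $J_{2t^{-p}}\subseteq(\beta_t,\alpha_t)$ for large $t$, and Theorem~\ref{thm:main}(2) applies again.

Under $\pi_b$ and $\pi_a$, each best price lies within $\epsilon$ of its threshold with probability of order $\epsilon$. By Theorem~\ref{thm:corner}, the long-run probability of the joint event is of smaller order than $\epsilon^2$. This agrees with the simulations reported in \cite{KY}, where the joint density stays away from zero except at that corner.

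\subsection{Remaining questions.}
Theorem~\ref{thm:corner} and the return time in Theorem~\ref{thm:main}(3) are sharp up to constant factors. We have not shown that $\epsilon^\gamma m(\epsilon)$ converges. Our assumptions also exclude binned prices, for which the thresholds typically fall inside a bin. Finally, the drift formula \eqref{eq:gen} depends on orders having unit size, so larger orders would require a substitute for the functional $Z$.

\begin{thebibliography}{10}

\bibitem{CMW}
C.~da~Costa, M.~Menshikov, and A.~Wade.
\newblock Passage-times for partially-homogeneous reflected random walks on the quadrant.
\newblock \url{arXiv:2307.07458}, 2023.

\bibitem{DW}
D.~Denisov and V.~Wachtel.
\newblock Random walks in cones.
\newblock {\em Annals of Probability}, 43:992--1044, 2015.

\bibitem{EK}
S.~N. Ethier and T.~G. Kurtz.
\newblock {\em Markov Processes: Characterization and Convergence}.
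\newblock Wiley, 1986.

\bibitem{FS}
M.~Formentin and J.~M. Swart.
\newblock The limiting shape of a full mailbox.
\newblock {\em ALEA}, 13:1151--1164, 2016. Numbering as in \url{arXiv:1511.04261}.

\bibitem{HH}
P.~Hall and C.~C. Heyde.
\newblock {\em Martingale Limit Theory and Its Application}.
\newblock Academic Press, 1980.

\bibitem{KY}
F.~Kelly and E.~Yudovina.
\newblock A {M}arkov model of a limit order book: thresholds, recurrence, and trading strategies.
\newblock {\em Mathematics of Operations Research}, 43:181--203, 2018. Numbering as in \url{arXiv:1504.00579}.

\bibitem{KS}
S.~Kochen and C.~Stone.
\newblock A note on the {B}orel--{C}antelli lemma.
\newblock {\em Illinois Journal of Mathematics}, 8:248--251, 1964.

\bibitem{Kushner}
H.~J. Kushner.
\newblock {\em Approximation and Weak Convergence Methods for Random Processes}.
\newblock MIT Press, 1984.

\bibitem{Luckock}
H.~Luckock.
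\newblock A steady-state model of the continuous double auction.
\newblock {\em Quantitative Finance}, 3:385--404, 2003.

\bibitem{PW}
M.~Peign\'e and W.~Woess.
\newblock Recurrence of two-dimensional queueing processes, and random walk exit times from the quadrant.
\newblock {\em Annals of Applied Probability}, 31:2519--2537, 2021.

\bibitem{Siegmund}
D.~Siegmund.
\newblock The equivalence of absorbing and reflecting barrier problems for stochastically monotone {M}arkov processes.
\newblock {\em Annals of Probability}, 4:914--924, 1976.

\bibitem{Spitzer}
F.~Spitzer.
\newblock Some theorems concerning 2-dimensional {B}rownian motion.
\newblock {\em Transactions of the American Mathematical Society}, 87:187--197, 1958.

\bibitem{Stigler}
G.~J. Stigler.
\newblock Public regulation of the securities markets.
\newblock {\em The Journal of Business}, 37:117--142, 1964.

\bibitem{Strassen}
V.~Strassen.
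\newblock Almost sure behavior of sums of independent random variables and martingales.
\newblock In {\em Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, volume II, part 1, pages 315--343, 1967.

\bibitem{Swart}
J.~M. Swart.
\newblock Rigorous results for the {S}tigler--{L}uckock model for the evolution of an order book.
\newblock {\em Annals of Applied Probability}, 28:1491--1535, 2018. \url{arXiv:1605.01551}.

\bibitem{Yudovina}
E.~Yudovina.
\newblock A simple model of a limit order book.
\newblock \url{arXiv:1205.7017}, 2012.

\end{thebibliography}

\end{document}
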